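# Negative Stepsizes Accelerate Gradient-Descent-Ascent Beyond Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-descent-ascent (GDA) was introduced to solve constrained convex programs through their Lagrangians, yet with ordinary stepsizes it can fail on them. Shugart and Altschuler showed that negative stepsizes restore convergence, with squared gradient norm $O(1/T)$. They asked whether stepsizes can also accelerate GDA when the objective is not quadratic.

We show that they can, on every smooth convex-concave objective that is affine in one variable. These are the Lagrangians of linearly constrained smooth convex programs. A predetermined random schedule gives the last-iterate rate $O(T^{-3/2})$, and a deterministic schedule gives $O(T^{-4/3})$. Both bounds are dimension-free and need no strong convexity, rank condition or higher-order smoothness. Both beat the tight $1/T$ rate of extragradient, and both exponents exceed the silver exponent $1.2715\ldots$

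The mechanism is that an affine player can undo a step exactly, however long the step is. This lets GDA run a polynomial filter on the coupling while the nonlinear part of the objective stays invisible. The same cancellation gives unmodified multiplicative weights a last-iterate rate that is uniform over zero-sum matrix games.

## 1 Introduction

We study the min-max problem $\min_x\max_y f(x,y)$ and the iteration

$$x_{t+1}=x_t-\alpha_t\nabla_xf(x_t,y_t),\qquad y_{t+1}=y_t+\beta_t\nabla_yf(x_t,y_t).\tag{1.1}$$

This is GDA. It goes back to Arrow, Hurwicz and Uzawa [3], who applied it to Lagrangians. For the program $\min\{g(x):Bx=c\}$, the Lagrangian is

$$f(x,y)=g(x)+\langle y,Bx-c\rangle,\qquad g\text{ convex and smooth}.\tag{1.2}$$

Even when $g=0$, no nonnegative stepsizes make (1.1) converge from every starting point.

Shugart and Altschuler [17] overcame this with *slingshot* schedules, in which some stepsizes are negative. For quadratic objectives they obtain the optimal rate $\|\nabla f\|^2=O(T^{-2})$. For other smooth convex-concave objectives they obtain $O(1/T)$, using a random schedule and the best iterate. They ask whether the latter rate can be accelerated. As a possible model they point to the silver schedule for gradient descent, whose exponent is $\log_2(1+\sqrt2)\approx1.2716$.

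The obstacle is that their fast rate comes from cancellations among very long steps. Those cancellations need a constant Hessian, and the Hessian of $g$ can change completely within one step.

### 1.1 Contribution: acceleration without a constant Hessian

We prove that stepsizes alone accelerate GDA on the whole class (1.2). Let $f$ be $L$-smooth, let $z^*$ be a saddle point, and put $R=\|z_0-z^*\|$. For every horizon $T$ we construct:

- a random schedule with $\mathbb E\|\nabla f(z_T)\|^2=O(L^2R^2/T^{3/2})$ (Theorem 3.3);
- a deterministic schedule with $\|\nabla f(z_T)\|^2=O(L^2R^2/T^{4/3})$ (Theorem 4.2).

The schedules depend only on $T$ and $L$, and are fixed before the run. The algorithm is exactly (1.1), and it stores nothing but the current iterate. The stepsizes for $x$ lie in $[0,1/L]$, so only $y$ takes unconventional steps.

To our knowledge, these are the first accelerated rates for GDA on a class that contains both the bilinear problems and all smooth convex minimization problems. Two questions remain open: we do not reach the optimal first-order exponent $2$, and we do not treat objectives that are nonlinear in both variables.

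| Method | Objectives | Rate for $\Vert\nabla f\Vert^2$ | Reference |
|---|---|---|---|
| GDA, slingshot | quadratic | $T^{-2}$ | [17] |
| GDA, random slingshot | convex-concave | $T^{-1}$, best iterate | [17] |
| **GDA, deterministic** | **Lagrangian** | $T^{-4/3}$ | Theorem 4.2 |
| **GDA, random** | **Lagrangian** | $T^{-3/2}$ | Theorem 3.3 |
| Extragradient, constant step | convex-concave | $\Theta(T^{-1})$ | [9, 10] |
| Extragradient with anchoring | convex-concave | $\Theta(T^{-2})$ | [21] |

In §5 we apply the same idea to multiplicative weights. With signed learning rates, its last iterate has duality gap $O(\sqrt{\log(md)\log T/T})$ on every $m\times d$ zero-sum game with payoffs in $[-1,1]$.

### 1.2 Slingshot pairs with an affine player

Write $p=\nabla_xf=\nabla g(x)+B^\top y$ and $r=\nabla_yf=Bx-c$. Because $r$ does not depend on $y$, two consecutive iterations can be computed exactly.

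**Observation 1.1 (Exact pairs).** Let $a>0$, let $b,\gamma\ge0$, and put $h=\gamma/a$.

- The *dual pair* $\mathsf D(a,b,\gamma)$ uses $(\alpha,\beta)=(a,b-h)$ and then $(0,h)$. It maps
$$(x,y)\mapsto(x-ap,\ \ y+br-\gamma Bp).$$
- The *primal pair* $\mathsf P(a,b,\gamma)$ uses the same two steps in the opposite order. It maps
$$(x,y)\mapsto(x-ap-\gamma B^\top r,\ \ y+br).$$

Indeed, the first step of the dual pair changes $r$ to $r-aBp$. The first step of the primal pair changes $p$ to $p+hB^\top r$ and leaves $r$ unchanged.

When $h>b$, both pairs satisfy the slingshot conditions of [17, §1.2]. The choice $\mathsf D(a,b,2ab)$ is exactly one iteration of the Condat–Vũ method [7, 19], so on (1.2) that method is GDA with a two-periodic schedule.

We use the regime in which $a$ is tiny while $\gamma$ is not. There $\mathsf D(a,0,\gamma)$ essentially leaves $x$ in place and multiplies $p$ by $I-\gamma B^\top B$. A sequence of such pairs therefore applies a polynomial in $B^\top B$ to $p$, whatever $g$ is.

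### 1.3 Plausibility argument for the exponent 3/2

Consider $N$ rounds of short dual pairs. Because $g$ is smooth, each round dissipates an amount of order $\|B^\top r\|^2$ from the squared gradient norm. This is enough to control the part of $r$ that lies at singular values of $B$ above $N^{-1/2}$.

For the smaller singular values we use a polynomial filter of degree $n=\sqrt N$. Applying it in a $1/n$ fraction of the rounds increases the number of iterations by only a constant factor.

If those rounds are chosen at random, the filters act on average like a quadratic penalty added to $f$. At the small singular values this penalty has size $n\|r\|^2$. The accumulated penalty is at most of order $R^2$, which suggests

$$\|r\|^2\approx \frac{R^2}{nN}=\frac{R^2}{N^{3/2}}.$$

Finally, the objective value changes at a rate proportional to $\|r\|^2-\|p\|^2$. This transfers the bound from $r$ to $p$.

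### 1.4 Related work

**Stepsize schedules for min-max problems.** The closest work is [17], from which we take the idea of pairing positive and negative steps. Bilinearly coupled objectives, including Lagrangians, are listed there as an open direction. Wu, Zheng, Cai and Luo [20] accelerate extragradient by stepsizes alone on biaffine objectives. Anchoring attains $O(T^{-2})$ by changing the algorithm, and this rate is optimal for deterministic first-order methods already on biaffine objectives [21].

**Stepsize schedules for minimization.** Chebyshev stepsizes accelerate gradient descent on quadratics [22]. The silver schedule accelerates it on smooth convex functions [2], and Jeong and Hong [11] show that its rate is optimal among predetermined real stepsizes. Our schedules do not use the silver construction. To order long steps stably, we use the recursive ordering of Lebedev and Finogenov [12]; see also [1].

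**Linearly constrained optimization.** Chebyshev polynomials in the constraint matrix are a known preconditioner inside accelerated methods [14, 15]. Performing an expensive operation at random times is the idea behind ProxSkip [13]. Here both effects have to be produced by the two scalar stepsizes of (1.1). The cross term in our energy function is the standard device of hypocoercivity [18].

**Multiplicative weights.** With a constant positive learning rate, multiplicative weights moves away from interior equilibria [4]. Its optimistic variant with a fixed learning rate has no last-iterate rate that is uniform over games [6].

## 2 Preliminaries

### 2.1 Lagrangians

All spaces are finite-dimensional and Euclidean. The form (1.2) covers every smooth convex-concave $f$ that is affine in $y$: if $g(x)+\langle y,u(x)\rangle$ is convex for every $y$, then each coordinate of $u$ is both convex and concave.

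We normalize $L=1$; for general $L$, divide all stepsizes by $L$. Then $\nabla g$ is $1$-Lipschitz and $\|B\|\le1$. Fix a saddle point $z^*=(x^*,y^*)$ and write

$$K=B^\top B,\qquad e=x-x^*,\qquad\text{so that } r=Be.$$

The notation $\lesssim$ and $O(\cdot)$ hides only absolute constants.

### 2.2 Bounded stepsizes cannot accelerate

Our schedules contain steps that grow polynomially with $T$. The determinant argument of [17, §2.2] shows that some polynomial growth is necessary.

**Lemma 2.1.** Suppose a schedule, possibly random, satisfies $|\alpha_t\beta_t|\le\Gamma$ for all $t$, where $\Gamma\ge1$. Then $\mathbb E\|\nabla f(z_T)\|^2\ge1/(4\Gamma T)$ for some $1$-smooth bilinear problem with $R=1$.

*Proof.* Take $f=\omega xy$ with $\omega^2=1/(2\Gamma T)$. The linear map $z_0\mapsto z_T$ has determinant $\prod_t(1+\alpha_t\beta_t\omega^2)\ge1/2$, so its squared Frobenius norm is at least $1$. Hence one of the two coordinate initializations has $\mathbb E\|z_T\|^2\ge1/2$. Finally, $\|\nabla f(z_T)\|=\omega\|z_T\|$. ∎

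### 2.3 Fejér filters

Let $n=2^k\ge2$. For $\lambda=\sin^2\theta$ with $\theta\in[0,\pi/2]$, define

$$q(\lambda)=\Big(\frac{\sin n\theta}{n\sin\theta}\Big)^2=\prod_{j=0}^{k-1}\cos^2(2^j\theta).$$

This is a polynomial of degree $n-1$ in $\lambda$. The next two lemmas are proved in Appendix A.

**Lemma 2.2 (The filter polynomial).** On $[0,1]$,

$$\max\Big\{0,\,1-\frac{n^2\lambda}{3}\Big\}\le q(\lambda)\le\frac1{1+n^2\lambda/10}.\tag{2.1}$$

Moreover, $q(\lambda)=\prod_{i=1}^{n-1}(1-\gamma_i\lambda)$ with $0<\gamma_i\le n^2$. The factors can be ordered so that every product of consecutive factors is at most $n^4$ in absolute value on $[0,1]$.

Fix this ordering. Let $Q=q(K)$, and let $G$ be the polynomial $(1-q(\lambda))/\lambda$ evaluated at $K$. These matrices commute with $K$, and (2.1) gives

$$Q=I-KG,\qquad 0\preceq Q\preceq I,\qquad 0\preceq G\preceq\tfrac{n^2}{3}I,\qquad\|BG\|\le n.\tag{2.2}$$

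Put $\delta=n^{-30}$. We use three blocks, each consisting of $n-1$ pairs indexed by $i=1,\dots,n-1$.

| Block | Pairs | Ideal effect |
|---|---|---|
| dual filter | $\mathsf D(\delta,0,\gamma_i)$ | $(e,y)\mapsto(e,\ y-BGp)$ |
| primal filter | $\mathsf P(\delta,0,\gamma_i)$ | $(e,y)\mapsto(Qe,\ y)$ |
| closing filter | $\mathsf P(\delta,\gamma_i,\gamma_i)$ | $(e,y)\mapsto(Qe,\ y+BGe)$ |

The ideal dual filter replaces $p$ by $Qp$ and leaves $r$ unchanged.

**Lemma 2.3 (GDA implements the filters).** Started from any $z$, each block ends within $O(n^{-15})\|z-z^*\|$ of its ideal output. The primal filter restores $y$ exactly.

## 3 A random schedule with rate $T^{-3/2}$

Fix $\eta=1/50$. A *round with parameter $\rho$* applies the dual filter with probability $\rho$, and then applies the pair $\mathsf D(\eta,\eta,\eta)$. This last pair uses the stepsizes $(\eta,\eta-1)$ and $(0,1)$. An *ideal round* uses the ideal dual filter instead.

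**Definition 3.1 (Random filtered schedule).** Let $T\ge24$. Let $n$ be the largest power of two with $6n^2\le T$, and put $N=n^2$.

1. Run $N$ rounds with $\rho=0$.
2. Run $N$ rounds with $\rho=\eta/(8n)$. The coins are drawn independently and then conditioned on producing at most $n$ filters.

This takes at most $6n^2$ iterations. Any remaining stepsizes are zero.

The analysis rests on a change of dual variable that reveals the penalty described in §1.3. For $\rho\in\{0,\eta/(8n)\}$, define

$$\bar Q=I-\rho KG,\qquad S=I+\frac\rho\eta\,G\bar Q^{-1},\qquad W=KS,\qquad v=y-y^*-BSe.$$

By (2.2), $\|BS\|\le2$ and $K+\frac\rho\eta(I-Q)\preceq W\preceq2I$. Since $\nabla g(x^*)+B^\top y^*=0$,

$$p=\nabla g(x)-\nabla g(x^*)+We+B^\top v.\tag{3.1}$$

Set $\kappa=0$ if $\rho=0$, and $\kappa=n^2$ otherwise. We track four functions of the iterate:

$$\begin{aligned}
\mathcal E&=\|p\|^2+\|r\|^2-\langle Bp,r\rangle,\\
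H&=g(x)-g(x^*)-\langle\nabla g(x^*),e\rangle+\tfrac12\langle e,We\rangle+\langle v,r\rangle,\\
D&=\langle\nabla g(x)-\nabla g(x^*),e\rangle+\langle e,We\rangle,\\
\Psi&=\langle e,\bar Q^{-1}e\rangle+\|v\|^2+4\eta H+\kappa\mathcal E.
\end{aligned}$$

Here $\mathcal E$ measures the gradient, $H$ is the penalized Lagrangian, and $\Psi$ controls the distance to $z^*$. Convexity and the bounds above give

$$\tfrac12\|\nabla f\|^2\le\mathcal E\le\tfrac32\|\nabla f\|^2,\qquad \|v\|^2+\|z-z^*\|^2\lesssim\Psi\lesssim\|z-z^*\|^2+\kappa\mathcal E,\tag{3.2}$$

$$0\le H-\langle v,r\rangle\le D,\qquad D\ge\|r\|^2+\frac\rho\eta\langle e,(I-Q)e\rangle.\tag{3.3}$$

**Lemma 3.2 (One-round progress).** Let $\Delta$ denote the expected change over one ideal round from a given point. Then:

- **(a)** $\Delta\mathcal E\le-\frac\eta{16}\|Ke\|^2$;
- **(b)** $\Delta H\le-\frac\eta2\|p\|^2+2\eta\|r\|^2$;
- **(c)** $\Delta\|v\|^2\ge2\eta\langle v,r\rangle$;
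- **(d)** $\Delta\Psi\le-\eta D-\eta^2\|\nabla f\|^2$.

We deduce the convergence rate in §3.1 and prove the lemma in §3.2.

### 3.1 Convergence

**Theorem 3.3 (GDA accelerates on Lagrangians).** Let $f$ be an $L$-smooth function of the form (1.2) with saddle point $z^*$. For every $z_0$ and every $T\ge24$, GDA with the schedule of Definition 3.1 satisfies

$$\mathbb E\|\nabla f(z_T)\|^2\lesssim\frac{L^2\|z_0-z^*\|^2}{T^{3/2}}.$$

All stepsizes have magnitude at most $T^{16}/L$.

*Proof.* The bound on the stepsizes follows from $\gamma_i/\delta\le n^{32}$.

Without conditioning, the expected number of filters is $\eta n/8$. By Markov's inequality, the conditioning event has probability at least $1/2$. Conditioning therefore at most doubles the expectation of a nonnegative quantity, so we may analyze independent coins.

*Step 1: the first phase.* No filters are used here, so Lemma 3.2 applies exactly. By (d), the values of $\|\nabla f\|^2$ sum to $O(R^2)$, and $\Psi$ does not increase. By (a), $\mathcal E$ does not increase. The phase therefore ends with

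$$\mathcal E\lesssim R^2/N,\qquad\|z-z^*\|^2\lesssim R^2.$$

Now take $\rho=\eta/(8n)$, and index the iterates between rounds of the second phase by $t=0,\dots,N$. Since $\kappa=N$, (3.2) gives $\Psi_0\lesssim R^2$.

*Step 2: implementation errors.* An ideal round multiplies the distance to $z^*$ by at most $O(n)$. By Lemma 2.3, the actual round differs from it by $O(n^{-15})\|z-z^*\|$. Each $V\in\{\mathcal E,H,\|v\|^2,\Psi\}$ satisfies

$$|V(z)-V(z')|\lesssim n^2\big(\|z-z^*\|+\|z'-z^*\|\big)\|z-z'\|.$$

So (a)–(d) hold for actual rounds up to an additive error $O(n^{-12})\Psi_t$. In particular, (d) gives $\mathbb E\Psi_{t+1}\le(1+O(n^{-12}))\mathbb E\Psi_t$. Summing (d) then yields

$$\max_{t\le N}\mathbb E\Psi_t\lesssim R^2,\qquad\sum_{t<N}\mathbb ED_t\lesssim R^2.\tag{3.4}$$

Below we sum $N$ instances of (a)–(c), with weights $O(N^2)$. Their errors total $O(N^3n^{-12}R^2)=O(R^2)$.

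*Step 3: a weighted energy estimate.* Telescoping $t^2\mathcal E_t$ and using (a) and (3.2) gives

$$N^2\,\mathbb E\mathcal E_N\le\sum_{t<N}\mathbb E\Big[3(t+1)\big(\|p_t\|^2+\|r_t\|^2\big)-\frac\eta{16}(t+1)^2\|Ke_t\|^2\Big]+O(R^2).$$

Part (b) reads $\|p\|^2\le4\|r\|^2-\frac2\eta\Delta H$. Substituting this and summing by parts gives

$$\begin{aligned}
N^2\,\mathbb E\mathcal E_N\le{}&\sum_{t<N}\mathbb E\Big[15(t+1)\|r_t\|^2-\frac\eta{16}(t+1)^2\|Ke_t\|^2\Big]\\
&+\frac6\eta\,\mathbb E\Big[\sum_{t<N}H_t-NH_N\Big]+O(R^2).
\end{aligned}\tag{3.5}$$

*Step 4: the first sum.* For $\lambda\in[0,1]$ and $0\le\tau\le n^2$, the upper bound in (2.1) gives

$$15\tau\lambda-\frac\eta{16}\tau^2\lambda^2\lesssim\min\{1,n^2\lambda\}\lesssim1-q(\lambda).$$

Apply this with $\tau=t+1$ to the eigenvalues of $K$, noting that $\|r\|^2=\langle e,Ke\rangle$. By (3.3) and (3.4), the first sum in (3.5) is at most a constant times

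$$\sum_{t<N}\mathbb E\langle e_t,(I-Q)e_t\rangle\le8n\sum_{t<N}\mathbb ED_t\lesssim nR^2.$$

*Step 5: the terms in $H$.* By (3.3), (c) and (3.4),

$$\sum_{t<N}\mathbb EH_t\le\sum_{t<N}\mathbb ED_t+\frac{\mathbb E\|v_N\|^2}{2\eta}+O(R^2)\lesssim R^2.$$

Also $-H_N\le\|v_N\|\|r_N\|$, so Cauchy–Schwarz gives $-\mathbb EH_N\lesssim R\sqrt{\mathbb E\mathcal E_N}$. Altogether,

$$N^2\,\mathbb E\mathcal E_N\lesssim nR^2+R\sqrt{N^2\,\mathbb E\mathcal E_N}.$$

Hence $\mathbb E\mathcal E_N\lesssim nR^2/N^2=R^2/n^3$. Since $n^2>T/24$, the theorem follows. ∎

### 3.2 Proof of the one-round lemma

**Part (a).** First consider the pair $\mathsf D(\eta,\eta,\eta)$ alone, and mark its output by a superscript $+$. Put

$$m=Bp,\qquad s=B^\top r=Ke,\qquad d=\frac{\nabla g(x^+)-\nabla g(x)}\eta,\qquad u=d+s-B^\top m.$$

Then $p^+=p+\eta u$ and $r^+=r-\eta m$. Expanding $\mathcal E$ gives

$$\begin{aligned}
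\frac{\mathcal E^+-\mathcal E}\eta={}&2\langle p,d\rangle-\|m\|^2-\|s\|^2-\langle d,s\rangle+\langle B^\top m,s\rangle\\
&+\eta\big(\|u\|^2+\|m\|^2+\langle Bu,m\rangle\big).
\end{aligned}$$

Let $\Sigma=\|d\|^2+\|m\|^2+\|s\|^2$. Co-coercivity of $\nabla g$ gives $\langle p,d\rangle\le-\|d\|^2$. We also have

$$-\langle d,s\rangle\le\|d\|^2+\tfrac14\|s\|^2,\qquad\langle B^\top m,s\rangle\le\tfrac12\|m\|^2+\tfrac12\|s\|^2.$$

So the first line on the right is at most $-\Sigma/4$. Since $\|u\|^2\le3\Sigma$, the second line is at most $6\eta\Sigma\le\Sigma/8$. Thus the pair decreases $\mathcal E$ by at least $\frac\eta8\|s\|^2$.

Now consider the ideal filter, which leaves $s$ unchanged. Put $J=\langle p,(I-Q)p\rangle$. Since $(I-Q)^2\preceq I-Q\preceq I-Q^2$, the filter changes $\mathcal E$ by

$$-\langle p,(I-Q^2)p\rangle+\langle(I-Q)p,s\rangle\le-\tfrac12J+\tfrac12\|s\|^2.$$

It is applied with probability $\rho\le\eta/8$. Therefore

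$$\Delta\mathcal E\le-\frac\eta{16}\|Ke\|^2-\frac\rho2J,\tag{3.6}$$

which implies (a).

**Part (c).** Let $\chi\in\{0,1\}$ indicate whether the filter is applied. Put $Q_\chi=I-\chi KG$, so that $\mathbb EQ_\chi=\bar Q$. The whole round is

$$e^+=e-\eta Q_\chi p,\qquad y^+=y-\chi BGp+\eta r-\eta BQ_\chi p.$$

Substitute these into the definition of $v$ and use $\chi\bar Q-\rho Q_\chi=(\chi-\rho)I$. This gives

$$v^+=v+\eta r+\xi,\qquad\xi=-(\chi-\rho)BG\bar Q^{-1}p.\tag{3.7}$$

The term $\xi$ has mean zero, which proves (c). This is the reason for the choice of $S$. For later use, (2.2) also gives

$$\mathbb E\|\xi\|^2=\rho(1-\rho)\langle p,KG^2\bar Q^{-2}p\rangle\le\frac{\rho n^2}2J.\tag{3.8}$$

**Part (b).** With $v$ held fixed, $H$ is $3$-smooth in $x$, and its gradient is $p$ by (3.1). Updating first $x$ and then $v$,

$$H^+-H\le-\eta\langle p,Q_\chi p\rangle+\tfrac32\eta^2\|p\|^2+\langle\eta r+\xi,\ r-\eta BQ_\chi p\rangle.$$

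The correlation between $\xi$ and $Q_\chi$ has a favorable sign:

$$\mathbb E\langle\xi,BQ_\chi p\rangle=\rho(1-\rho)\langle p,K^2G^2\bar Q^{-1}p\rangle\ge0.$$

Hence

$$\Delta H\le-\eta(1-\rho)\|p\|^2+\tfrac32\eta^2\|p\|^2+\eta\|r\|^2+\eta^2\|r\|\|p\|,$$

which implies (b).

**Part (d).** By (3.1), $\langle e,p\rangle-\langle v,r\rangle=D$. Also $\mathbb EQ_\chi^2\preceq\bar Q$. Using (3.7),

$$\Delta\big(\langle e,\bar Q^{-1}e\rangle+\|v\|^2\big)\le-2\eta D+\eta^2\|p\|^2+\eta^2\|r\|^2+\mathbb E\|\xi\|^2.$$

Add $4\eta$ times (b) and $\kappa$ times (3.6). By (3.8), the latter cancels $\mathbb E\|\xi\|^2$. This leaves

$$\Delta\Psi\le-2\eta D-\eta^2\|p\|^2+9\eta^2\|r\|^2.$$

Part (d) follows because $D\ge\|r\|^2$ and $\eta\le1/10$. ∎

## 4 A deterministic schedule with rate $T^{-4/3}$

Randomness was used above to make occasional filters unbiased. We can avoid it by filtering in every round, at the cost of a smaller exponent. GDA then simulates the proximal gradient method on a penalized problem.

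**Definition 4.1 (Deterministic filtered schedule).** Let $T\ge32$, and let $n$ be the largest power of two with $4n^3\le T$. Run $N=2n^2$ rounds. Each round is one iteration with $(\alpha,\beta)=(1,0)$, followed by the primal filter. In the last round, use the closing filter instead. Any remaining stepsizes are zero.

**Theorem 4.2 (Deterministic acceleration).** Let $f$ be an $L$-smooth function of the form (1.2) with saddle point $z^*$. For every $z_0$ and every $T\ge32$, GDA with the schedule of Definition 4.1 satisfies

$$\|\nabla f(z_T)\|^2\lesssim\frac{L^2\|z_0-z^*\|^2}{T^{4/3}}.$$

*Proof.* We first use ideal filters, and index the iterates by rounds. The map $U(x)=x-\nabla_xf(x,y_0)$ is nonexpansive, and

$$x_{k+1}-x^*=Q\big(U(x_k)-x^*\big).$$

Define $P(e)=\frac12\langle e,(Q^{-1}-I)e\rangle$ on the range of $Q$, and $P=+\infty$ elsewhere. This is a closed convex function whose proximal map is $Q$. So $(x_k)$ is the proximal gradient sequence for

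$$\psi(x)=f(x,y_0)-f(x^*,y_0)+P(x-x^*).$$

The standard inequality for this method [5, Lemma 2.3] states that, for every $w$,

$$\psi(x_{k+1})+\tfrac12\|x_{k+1}-w\|^2\le\psi(w)+\tfrac12\|x_k-w\|^2.$$

Taking $w=x_k$ shows that $\psi$ decreases by at least $\frac12\|x_{k+1}-x_k\|^2$. Taking $w=x^*$ and summing then gives $\psi(x_k)\le R^2/(2k)$.

In the other direction, (2.1) gives $P(e)\ge n^2\|r\|^2/20$. Convexity gives $f(x,y_0)-f(x^*,y_0)\ge\langle y_0-y^*,r\rangle$. Thus

$$\psi(x)\ge-R\|r\|+\frac{n^2}{20}\|r\|^2\ge-\frac{5R^2}{n^2}.\tag{4.1}$$

Together with $\psi(x_N)\le R^2/(4n^2)$, this yields $\|r_N\|\lesssim R/n^2$.

The round map is nonexpansive, so the lengths $\|x_{k+1}-x_k\|$ are nonincreasing. Summing the decrease of $\psi$ over the last $n^2$ rounds and using (4.1),

$$\frac{n^2}2\|x_N-x_{N-1}\|^2\le\psi(x_{n^2})-\psi(x_N)\lesssim\frac{R^2}{n^2}.$$

The closing filter sets $y_N=y_0+BG(U(x_{N-1})-x^*)$. Hence $B^\top(y_N-y_0)=U(x_{N-1})-x_N$, and so

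$$\nabla_xf(x_N,y_N)=U(x_{N-1})-U(x_N).$$

This has norm at most $\|x_N-x_{N-1}\|\lesssim R/n^2$. The ideal output therefore has gradient norm $O(R/n^2)$.

It remains to account for the actual filters. We have $\|U(x)-x^*\|\le\|e\|+R$, so Lemma 2.3 keeps the iterates between blocks within $O(n^2R)$ of $z^*$. Each filter thus introduces an error $O(n^{-13}R)$. By nonexpansiveness these errors add, to a total of $O(n^{-11}R)$ in $x$. Since $\|BG\|\le n$, the final error in $y$ is $O(n^{-10}R)$. Neither error affects the bound, and $n^3>T/32$ completes the proof. ∎

## 5 Multiplicative weights

Exact cancellation is not specific to Euclidean geometry. Consider the game $\min_x\max_yx^\top Ay$ over probability simplices, where $A\in[-1,1]^{m\times d}$ and $md\ge2$. Multiplicative weights starts from the uniform distributions and updates, coordinatewise,

$$x_{t+1}\propto x_t\,e^{-\alpha_tAy_t},\qquad y_{t+1}\propto y_t\,e^{\beta_tA^\top x_t}.$$

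**Definition 5.1 (Signed learning rates).** Let $T=4N$, $\ell=\log(md)$ and $a=\sqrt{\ell/(N\log(2N))}$. Repeat the pair of steps $(0,N),(a,-N)$ a total of $N$ times. Then repeat the pair $(N,0),(-N,a)$ a total of $N$ times.

**Theorem 5.2 (A uniform last-iterate rate).** For every such $A$, this schedule gives

$$\max_j(A^\top x_T)_j-\min_i(Ay_T)_i\lesssim\sqrt{\frac{\log(md)\log T}T}.$$

Each player in turn learns against an approximate best response, as in [8]. The negative steps erase those responses exactly, so training the second player does not disturb the first.

*Proof.* We may assume $\ell\le N$, since the gap is at most $2$. In the first half, each pair restores $y$ to its initial value $\bar y$. Meanwhile $x$ takes one entropic mirror descent step of size $a$ on the convex function

$$\psi(x)=\frac1N\log\sum_j\bar y_j\,e^{N(A^\top x)_j}.$$

This function satisfies $\|\nabla\psi\|_\infty\le1$ and

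$$0\le\max_j(A^\top x)_j-\psi(x)\le\frac1N\max_j\log\frac1{\bar y_j}.\tag{5.1}$$

Index the iterates by pairs. The usual mirror descent inequality is

$$a\big(\psi(x_k)-\psi(w)\big)\le\mathrm{KL}(w\|x_k)-\mathrm{KL}(w\|x_{k+1})+a^2/2,\tag{5.2}$$

where $x_{N+1}$ denotes one further, hypothetical step.

We use the suffix-averaging argument of [16]. Let $M_j$ be the average of $\psi$ over the last $j$ of the points $x_0,\dots,x_N$. Summing (5.2) from $k=N-j$ with $w=x_{N-j}$ gives $M_{j+1}\le\psi(x_{N-j})+a/2$. Hence $M_j\le M_{j+1}+a/(2j)$. Summing (5.2) from $k=0$ gives $M_{N+1}\le\min\psi+\ell/(aN)+a/2$. Therefore

$$\psi(x_N)-\min\psi\le\frac\ell{aN}+\frac a2(2+\log N).$$

By (5.1), $\max_j(A^\top x_N)_j$ exceeds the value of the game by at most this quantity plus $\ell/N$.

In the second half, each pair restores $x$ to $\bar x=x_N$, while $y$ starts from the uniform distribution. The same argument applies with the players exchanged. The only difference is that $\log(1/\bar x_i)\le\ell+2aN$, so the error in (5.1) is now at most $\ell/N+2a$. Adding the two bounds proves the theorem. ∎

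## 6 Discussion

Acceleration of GDA by stepsizes does not require a quadratic objective. One affine player is enough, because the long steps can then be kept away from the nonlinearity. Several questions remain.

**The optimal exponent.** We do not know whether GDA can attain $O(T^{-2})$ on Lagrangians. In our proof the loss occurs in Step 4 of Theorem 3.3, at singular values near $T^{-1/2}$. We also do not know whether a deterministic schedule can attain the exponent $3/2$.

**Two nonlinear players.** If $f$ is curved in $y$, a long step can no longer be undone exactly, and Observation 1.1 fails. Our results make no claim about that case.

**Intermediate iterates and precision.** All three guarantees concern a prescribed horizon, and the iterates inside a pair can be far from a solution. The filters use polynomially large steps, which Lemma 2.1 shows to be necessary. We have not optimized the exponent in $T^{16}$, and a much smaller one would be needed in practice.

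## Appendix A: Deferred proofs

### A.1 Proof of Lemma 2.2

Clearly $q\ge0$. The product formula gives

$$1-q\le\sum_{j<k}\sin^2(2^j\theta)\le\lambda\sum_{j<k}4^j\le n^2\lambda/3.$$

For the upper bound in (2.1), first suppose $n^2\lambda\ge2$. Then $q\le1/(n^2\lambda)$, which suffices. Otherwise $\theta<\pi/n$, and the last factor of the product gives

$$1-q\ge\sin^2(n\theta/2)\ge(n\theta/\pi)^2\ge n^2\lambda/10,$$

which also suffices.

For the ordering, let $\varphi\in(0,\pi/2]$ and put $F_{m,\varphi}=1-\sin^2(m\theta)/\sin^2\varphi$. Then $|F_{m,\varphi}|\le1/\sin^2\varphi$. With $\varphi_1=\varphi/2$ and $\varphi_2=\pi/2-\varphi/2$, the double-angle formula gives

$$F_{2m,\varphi}=F_{m,\varphi_1}F_{m,\varphi_2},\qquad\frac1{\sin^2\varphi_1\,\sin^2\varphi_2}=\frac4{\sin^2\varphi}.$$

For $m$ a power of two, recursive splitting writes $F_{m,\varphi}$ as an ordered list of linear factors. By induction on $m$ using the second identity, every prefix or suffix of this list has product at most $m^2/\sin^2\varphi$ in absolute value.

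A consecutive sublist either lies in one half of the list, or is a suffix of the first half followed by a prefix of the second. A second induction therefore bounds its product by $m^4/\sin^2\varphi$.

Now $q=\prod_{j<k}F_{2^j,\pi/2}$, and each of these $k$ polynomials takes values in $[0,1]$. Concatenating their lists gives the bound $n^4$. Finally, each linear factor is $1-\lambda/\sin^2\varphi$ with $\varphi\ge\pi/n$, so $\gamma_i\le n^2$. ∎

### A.2 Proof of Lemma 2.3

Let $w_i$ be the value of $p$ before the $i$-th pair in the dual filter, and the value of $e$ before that pair in the other two filters. Observation 1.1 and the smoothness of $g$ give

$$w_{i+1}=(I-\gamma_iK)w_i+d_i,\qquad\|d_i\|\le\delta\|p_i\|.$$

The increment of $y$ is $-\gamma_iBw_i$ in the dual filter, $0$ in the primal filter, and $\gamma_iBw_i$ in the closing filter.

Let $\bar w_i$ solve the same recurrence with $d_i=0$ and $\bar w_1=w_1$. Then $\bar w_n=Qw_1$ and $\sum_i\gamma_i\bar w_i=Gw_1$. These identities give the ideal outputs.

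Put $\zeta=\|z-z^*\|$ and $M=\max_i\|w_i\|$. In the dual filter, $\|p_i\|\le M$. In the other two, $\sum_i\gamma_i\le n^3$ gives $\|p_i\|\le\|z_i-z^*\|\le M+\zeta+n^3M$. So in every case $\|d_i\|\le2n^3\delta(M+\zeta)$. By Lemma 2.2,

$$\|\bar w_i\|\le n^4\zeta,\qquad\|w_i-\bar w_i\|\le2n^8\delta(M+\zeta).$$

Since $2n^8\delta\le1/2$, it follows that $M\lesssim n^4\zeta$ and $\|w_i-\bar w_i\|\lesssim n^{12}\delta\zeta$. The error in $y$ is therefore $O(n^{15}\delta\zeta)=O(n^{-15}\zeta)$. In the dual filter, $x$ moves by at most $n\delta M$, which is within the same bound. ∎

## References

1. N. Agarwal, S. Goel and C. Zhang. Acceleration via fractal learning rate schedules. *ICML*, 2021.
2. J. M. Altschuler and P. A. Parrilo. Acceleration by stepsize hedging: Silver Stepsize Schedule for smooth convex optimization. *Mathematical Programming*, 2025.
3. K. J. Arrow, L. Hurwicz and H. Uzawa. *Studies in Linear and Non-Linear Programming*. Stanford University Press, 1958.
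4. J. P. Bailey and G. Piliouras. Multiplicative weights update in zero-sum games. *EC*, 2018.
5. A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2009.
6. Y. Cai, G. Farina, J. Grand-Clément, C. Kroer, C.-W. Lee, H. Luo and W. Zheng. Fast last-iterate convergence of learning in games requires forgetful algorithms. *NeurIPS*, 2024.
7. L. Condat. A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms. *Journal of Optimization Theory and Applications*, 2013.
8. Y. Freund and R. E. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 1999.
9. N. Golowich, S. Pattathil, C. Daskalakis and A. Ozdaglar. Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems. *COLT*, 2020.
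10. E. Gorbunov, N. Loizou and G. Gidel. Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity. *AISTATS*, 2022.
11. Y. Jeong and Y. Hong. Silver rate is sharp for gradient descent. arXiv:2611.30100, 2026.
12. V. I. Lebedev and S. A. Finogenov. Ordering of the iterative parameters in the cyclical Chebyshev iterative method. *USSR Computational Mathematics and Mathematical Physics*, 1971.
13. K. Mishchenko, G. Malinovsky, S. Stich and P. Richtárik. ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! *ICML*, 2022.
14. A. Salim, L. Condat, D. Kovalev and P. Richtárik. An optimal algorithm for strongly convex minimization under affine constraints. *AISTATS*, 2022.
15. K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*, 2017.
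16. O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. *ICML*, 2013.
17. H. Shugart and J. M. Altschuler. Negative stepsizes make gradient-descent-ascent converge. arXiv:2505.01423, 2025.
18. C. Villani. Hypocoercivity. *Memoirs of the American Mathematical Society*, 2009.
19. B. C. Vũ. A splitting algorithm for dual monotone inclusions involving cocoercive operators. *Advances in Computational Mathematics*, 2013.
20. Y. Wu, W. Zheng, Y. Cai and H. Luo. Accelerating min-max optimization via power-law stepsizes. arXiv:2606.01764, 2026.
21. T. Yoon and E. K. Ryu. Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. *ICML*, 2021.
22. D. Young. On Richardson's method for solving linear systems with positive definite matrices. *Journal of Mathematics and Physics*, 1953.
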